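\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Minimal driver sets on distance-regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a graph with $n$ vertices and adjacency matrix $A$. A set of vertices is a driver set if the system $\mathbf{\dot{x}}=A\mathbf{x}$ becomes controllable when each of these vertices receives its own input. The least size $D(G)$ of a driver set is at least the largest multiplicity $M(G)$ of an eigenvalue of $A$.

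We prove that this bound is asymptotically exact on the entire class of distance-regular graphs: for every $\varepsilon>0$, all but finitely many of them satisfy $D(G)\leq(1+\varepsilon)M(G)$. Nothing is assumed about the diameter, the valency or the automorphism group. For strongly regular graphs, Grassmann graphs and hypercubes we obtain $D(G)=M(G)$ exactly.

Vertex-transitivity cannot replace distance-regularity. Vertex-transitive graphs satisfy $D(G)/M(G)=O(\log n)$, and this order is attained by connected Cayley graphs with $M(G)=2$.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph with vertex set $V$, $|V|=n$, and adjacency matrix $A$. For $S\subseteq V$ consider the system
\begin{equation*}
\mathbf{\dot{x}}=A\mathbf{x}+\sum_{v\in S}u_{v}\mathbf{e}_{v}.
\end{equation*}
Following Maks \cite{Maks}, we call $S$ a \textit{driver set} if this system is controllable. We write $D(G)$ for the least size of a driver set and $M(G)$ for the largest multiplicity of an eigenvalue of $A$. A driver set of size $D(G)$ is called minimal.

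If an input signal may be distributed over many vertices, then $M(G)$ signals are necessary and sufficient. This is the basis of the theory of exact controllability of networks \cite{Yuan,LB}. If each signal acts on one vertex, only the inequality $D(G)\geq M(G)$ remains, because one set of vertices has to serve all eigenspaces at once. For general system matrices it is NP-hard to find a smallest such set \cite{Olshevsky}.

Maks \cite{Maks} classified the minimal driver sets of paths, cycles and the cube $Q_{3}$, and suggested treating other types of graphs. All his graphs satisfy $D(G)=M(G)$. Related results for Laplacian dynamics are known for paths and cycles \cite{PN} and for circulant graphs \cite{NM}. Cycles and cubes are distance-regular, and leader selection on distance-regular graphs has been studied by means of distance partitions \cite{ZCC}. As far as we know, however, even the order of magnitude of $D(G)$ has not been determined for this class. There are three difficulties.

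\begin{itemize}
\item Arbitrarily many eigenspaces can have dimension close to $M(G)$, as happens for Hamming graphs. Treating them one at a time loses an unbounded factor.

\item Zero forcing sets are driver sets \cite{MZC}, but they can be much too large. For the hypercube they contain at least half of the vertices \cite{AIM}, whereas $M(G)=o(n)$.

\item Distance-regular graphs have not been classified, and they need not have any non-trivial automorphism.
\end{itemize}

In this paper we prove (Theorem \ref{main}) that for every $\varepsilon>0$ the inequalities
\begin{equation*}
M(G)\leq D(G)\leq(1+\varepsilon)M(G)
\end{equation*}
hold for all but finitely many distance-regular graphs. Since these graphs are regular, the same is true for Laplacian dynamics. The proof gives no explicit bound on the exceptions. We prove the equality $D(G)=M(G)$ only in special cases (Theorem \ref{exact} and Example \ref{cube}), and we leave open whether it holds for every distance-regular graph. For vertex-transitive graphs we show that the worst ratio $D(G)/M(G)$ has order $\log n$ (Theorems \ref{logupper} and \ref{loglower}).

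The driver sets in the main theorem are random sets completed by a few extra vertices. In the language of coding theory, we show that the large eigenspaces recover from random erasures almost up to capacity. Results of this kind are known for doubly transitive binary codes \cite{KKMPSU} and, through limiting spectral laws, for various structured frames \cite{Farrell,HZG,Kunisky}. Here we also need an error term that can be summed over an unbounded number of eigenspaces, without the help of a group. It is supplied by Lemma \ref{sharp}.

The paper is arranged as follows. Section 2 fixes the notation and lists the published results that we use. Section 3 deals with walk-regular graphs and contains the exact results and the Cayley graphs. Section 4 gives two estimates for random sets of vertices. In sections 5 and 6 we apply them to distance-regular graphs for which $n/M(G)$ is bounded and unbounded, respectively.

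\section{Preliminaries and notations}

\subsection{Driver sets and eigenspaces}

We regard vectors in $\mathbb{R}^{V}$ as functions on $V$. All projectors are orthogonal. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{F}$ is the Frobenius norm. We abbreviate
\begin{equation*}
M=M(G),\qquad K=n/M.
\end{equation*}

\begin{definition}
The defect of $S\subseteq V$ on a subspace $W$ of $\mathbb{R}^{V}$ is
\begin{equation*}
\df_{W}(S)=\dim\{f\in W: f|_{S}=0\}.
\end{equation*}
The sum of the defects of $S$ on all eigenspaces of $A$ is denoted by $\df(S)$.
\end{definition}

By the Popov--Belevitch--Hautus test, $S$ is a driver set if and only if $\df(S)=0$. This gives $D(G)\geq M$. Defects do not increase when $S$ grows. If an eigenvector vanishes on $S$, then adding a vertex of its support to $S$ lowers $\df(S)$. Hence
\begin{equation}
D(G)\leq|S|+\df(S)\qquad\text{for every }S\subseteq V.  \label{patch}
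\end{equation}

\begin{definition}
A subspace of $\mathbb{R}^{V}$ of dimension $m\geq1$ is balanced if all diagonal entries of its projector are equal. Their common value $\delta=m/n$ is its density. A graph is walk-regular if all its eigenspaces are balanced.
\end{definition}

Vertex-transitive graphs and distance-regular graphs are walk-regular.

\subsection{Distance-regular graphs}

A connected graph of diameter $d$ is distance-regular if there are numbers $c_{j},a_{j},b_{j}$ $(0\leq j\leq d)$ such that, whenever $x$ and $y$ are at distance $j$, the vertex $x$ has $c_{j}$, $a_{j}$ and $b_{j}$ neighbours at distance $j-1$, $j$ and $j+1$ from $y$, respectively. The valency is $k=c_{j}+a_{j}+b_{j}$. Let $k_{j}$ be the number of vertices at distance $j$ from a given vertex, and let $A_{j}$ be the $(0,1)$-matrix of the relation `distance $j$'.

The following facts are standard \cite[Chapters 4 and 5]{BCN}. The sequence $b_{j}$ is non-increasing, the sequence $c_{j}$ is non-decreasing, and
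\begin{equation}
\frac{k_{j+1}}{k_{j}}=\frac{b_{j}}{c_{j+1}}\quad(0\leq j<d),\qquad k_{j}\geq k\quad(0<j<d).  \label{kj}
\end{equation}
Each $A_{j}$ is a polynomial in $A$. There are $d+1$ distinct eigenvalues $k=\theta_{0}>\cdots>\theta_{d}$, so $K\leq d+1$. Let $W_{i}$ be the eigenspace of $\theta_{i}$, with projector $E_{i}$, dimension $m_{i}$ and density $\delta_{i}\leq1/K$. There are numbers $u_{ij}\in[-1,1]$, called cosines, such that
\begin{equation*}
E_{i}=\delta_{i}\sum_{j}u_{ij}A_{j},\qquad A_{j}E_{i}=k_{j}u_{ij}E_{i}.
\end{equation*}
For fixed $i$ the vectors $\psi_{x}=\delta_{i}^{-1/2}E_{i}\mathbf{e}_{x}$ are therefore unit vectors, and $\langle\psi_{x},\psi_{y}\rangle=u_{ij}$ if $x$ and $y$ are at distance $j$. The mean of $\psi_{y}$ over the vertices $y$ at distance $j$ from $x$ is $u_{ij}\psi_{x}$.

Put $w_{ij}=\delta_{i}k_{j}u_{ij}^{2}$. The identity $\tr A_{j}^{2}=nk_{j}$ gives
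\begin{equation}
\sum_{i}w_{ij}=1,\qquad\text{and in particular}\quad w_{ij}\leq1.  \label{wsum}
\end{equation}

We shall use four deeper results.

\begin{theorem}
\label{known}The following statements hold for distance-regular graphs of valency $k\geq3$.
\begin{enumerate}
\item[(a)] {\rm\cite{BDKM}} For each $k$ there are only finitely many such graphs.
\item[(b)] {\rm\cite{Pyber}} The diameter satisfies $d\leq5\log_{2}n$.
\item[(c)] {\rm\cite{PKM}} For each $C$ there are only finitely many such graphs with $d\geq6$ and $k_{2}\leq Ck$.
\item[(d)] {\rm\cite{Metsch,BW}} In a sequence of such graphs with $kc_{2}=o(a_{1}^{2})$, eventually every edge lies in a unique maximal clique of size $(1+o(1))a_{1}$, and all other maximal cliques have size $o(a_{1})$.
\end{enumerate}
\end{theorem}

\section{Driver sets on walk-regular graphs}

Let $R_{N}$ denote the set obtained by drawing $N$ vertices independently and uniformly. Thus $|R_{N}|\leq N$.

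\begin{lemma}
\label{crude}If $W$ is balanced of dimension $m$, then $\Ex\df_{W}(R_{N})\leq me^{-N/m}$.
\end{lemma}

\begin{proof}
Let $U\subseteq W$ consist of the functions that vanish at the vertices drawn so far. The projector onto $U$ has trace $\dim U$ and diagonal entries at most $m/n$. So at least a fraction $(\dim U)/m$ of these entries is non-zero. Drawing one of the corresponding vertices lowers $\dim U$ by one. Each draw therefore multiplies the expected defect by at most $1-1/m$.
\end{proof}

\begin{theorem}
\label{logupper}Every walk-regular graph satisfies $D(G)\leq M(1+\ln K)+1$.
\end{theorem}

\begin{proof}
For $N=\lceil M\ln K\rceil$, Lemma \ref{crude} gives $\Ex\df(R_{N})\leq ne^{-N/M}\leq M$. Now apply (\ref{patch}).
\end{proof}

The logarithm cannot be avoided, even for vertex-transitive graphs.

\begin{theorem}
\label{loglower}There are infinitely many connected Cayley graphs of abelian groups with $M(G)=2$ and $D(G)\geq\frac{1}{14}\log_{2}n$.
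\end{theorem}

\begin{proof}
Let $s\geq1$ and $H=\mathbb{F}_{2}^{s}\times\mathbb{F}_{2}^{s}$, with characters $\chi_{g}(h)=(-1)^{g\cdot h}$. Choose $\ell:H\rightarrow\{1,\ldots,4^{s}\}$ whose non-empty fibres are the sets $\{(a,b),(b,a)\}$. The numbers
\begin{equation*}
w(h)=16^{s}+1+\sum_{g}\ell(g)\chi_{g}(h)
\end{equation*}
are positive integers. Their sum $L$ satisfies $16^{s}<L\leq2\cdot64^{s}$, and $\sum_{h}w(h)\chi_{g}(h)=4^{s}\ell(g)$ for $g\neq0$. Let $h_{1},\ldots,h_{L}$ be a list in which each $h\in H$ occurs $w(h)$ times, and let $p$ be a prime with $2L^{2}<p\leq4L^{2}$.

Let $G$ be the Cayley graph of $H\times\mathbb{Z}_{p}$ with connection set $\{(h_{y},\pm y):1\leq y\leq L\}$. With $\omega=e^{2\pi\mathrm{i}/p}$, its eigenvalues are
\begin{equation*}
\lambda(g,t)=\sum_{y=1}^{L}\chi_{g}(h_{y})(\omega^{ty}+\omega^{-ty}),\qquad g\in H,\ t\in\mathbb{Z}_{p}.
\end{equation*}
We have $\lambda(0,0)=2L$ and $\lambda(g,0)=2\cdot4^{s}\ell(g)<2L$ for $g\neq0$.

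For $t\neq0$, expand $\lambda(g,t)$ in the basis $\omega,\ldots,\omega^{p-1}$ of $\mathbb{Q}(\omega)$. The exponents that occur form the set $tY$, where $Y=\{\pm1,\ldots,\pm L\}$. A rational number has all its coefficients equal, so $\lambda(g,t)$ is irrational. Moreover, $bY=Y$ implies $b=\pm1$: we must have $b\in Y$, and $2\leq|b|\leq L$ would give $bL\notin Y$. Hence $\lambda(g,t)$ determines $t$ up to sign. It then determines every $\chi_{g}(h_{y})$, and so it determines $g$. It follows that $M(G)=2$. The valency $2L$ is a simple eigenvalue, so $G$ is connected.

Let $S$ consist of at most $s$ vertices, with $H$-components $(a_{i},b_{i})$. Some non-zero $c\in\mathbb{F}_{2}^{s}$ makes $c\cdot(a_{i}+b_{i})$ independent of $i$, since this imposes at most $s-1$ linear conditions. Regarded as functions on $H\times\mathbb{Z}_{p}$, the characters $\chi_{(c,0)}$ and $\chi_{(0,c)}$ are independent eigenvectors with the same eigenvalue. Their sum or their difference vanishes on $S$. Thus $D(G)\geq s+1$, while $n=4^{s}p\leq2^{14s+4}$.
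\end{proof}

When there are essentially only two subspaces to serve, nothing is lost.

\begin{theorem}
\label{exact}Let $G$ be connected and walk-regular, with $n\geq2$. Suppose that the eigenvalues other than the valency can be split into two classes, each of total multiplicity at most $M$. Then $D(G)=M$.
\end{theorem}

\begin{proof}
Let $U_{1}$ and $U_{2}$ be the sums of the eigenspaces in the two classes, with $\dim U_{1}\leq\dim U_{2}\leq M$. Let $r_{a}$ be the rank function of the matroid formed by the rows of the projector onto $U_{a}$. A principal submatrix of a projector has its eigenvalues in $[0,1]$, so its rank is at least its trace. Hence $r_{a}(X)\geq|X|\dim U_{a}/n$, and
\begin{equation*}
r_{1}(X)+r_{2}(V\setminus X)\geq\dim U_{1}\qquad\text{for all }X\subseteq V.
\end{equation*}
By Edmonds' matroid intersection theorem \cite{Schrijver}, some basis of the first matroid is independent in the second. Extend it to a basis $S$ of the second. Then $1\leq|S|\leq M$, and $S$ has defect zero on $U_{1}$, on $U_{2}$ and on the constants.
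\end{proof}

The hypothesis holds for all connected strongly regular graphs, and it holds whenever $M\geq(n-1)/2$. For instance, the Grassmann graph of $d$-dimensional subspaces of $\mathbb{F}_{q}^{v}$, $v\geq2d$, has $m_{d}/n=1-(q^{d}-1)/(q^{v-d+1}-1)>1/2$ \cite[Section 9.3]{BCN}.

\begin{example}
\label{cube}\rm The hypercube satisfies $D(Q_{d})=M(Q_{d})=\binom{d}{\lfloor d/2\rfloor}$. Its eigenspace $W_{i}$ is spanned by the characters of $\mathbb{F}_{2}^{d}$ of weight $i$. It suffices to construct sets $S_{0}\subseteq\cdots\subseteq S_{\lfloor d/2\rfloor}$ with $|S_{i}|=\binom{d}{i}$ and $\df_{W_{i}}(S_{i})=0$. Indeed, multiplication by the character of weight $d$ maps $W_{i}$ onto $W_{d-i}$, so we may put $S_{d-i}=S_{i}$.

The case $d=0$ is trivial. To pass from $d$ to $d+1$, put $S_{-1}=\emptyset$ and
\begin{equation*}
S_{i}^{\prime}=(S_{i}\times\{0\})\cup(S_{i-1}\times\{1\}),\qquad0\leq i\leq(d+1)/2.
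\end{equation*}
These sets are nested and have the right sizes. A function in the $i$-th eigenspace of $Q_{d+1}$ has the form $g(x)+(-1)^{a}h(x)$, with $g\in W_{i}$ and $h\in W_{i-1}$. If it vanishes on $S_{i}^{\prime}$, then $h$ vanishes on $S_{i-1}\subseteq S_{i}$. So $h=0$, and then $g=0$.
\end{example}

\section{Random sets of vertices}

Lemma \ref{crude} needs many more than $m$ vertices to make the defect small compared with $m$. We give two conditions under which $(1+\varepsilon)m$ vertices are enough.

\subsection{Subspaces of small density}

\begin{definition}
For a balanced subspace $W$ of density $\delta$ let
\begin{equation*}
\kappa(W)=\frac{1}{\delta}\max\Big\{\sum_{x}f(x)^{4}:f\in W,\ \|f\|=1\Big\}.
\end{equation*}
\end{definition}

\begin{lemma}
\label{sharp}\footnote{Following a potential while random vectors are added one at a time is an idea familiar from covariance estimation \cite{SV}. The potential used here is a function of the diagonal of a projector rather than of a spectrum.}Let $W$ be balanced of dimension $m$, and let $\kappa=\kappa(W)$. For $N>m$,
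\begin{equation*}
\Ex\df_{W}(R_{N})\leq m\exp\left(-\frac{(N-m)^{2}}{8\kappa mN}\right).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto the space of functions in $W$ that vanish at the vertices drawn so far. Put $g_{y}=\Pi_{yy}/\delta$ and $h_{xy}=\Pi_{xy}^{2}/\delta^{2}$. The vector $\Pi\mathbf{e}_{y}$ lies in $W$ and has squared norm $\Pi_{yy}$. Hence
\begin{equation}
\frac{1}{n}\sum_{x}h_{xy}=\frac{g_{y}}{m},\qquad\frac{1}{n}\sum_{x}h_{xy}^{2}\leq\frac{\kappa g_{y}^{2}}{m}.  \label{moments}
\end{equation}
For a parameter $z>0$ define
\begin{equation*}
F(g)=ge^{g/z},\qquad\Phi=\sum_{y}F(g_{y}).
\end{equation*}
The functions $F$, $F^{\prime}(g)=(g+z)e^{g/z}/z$ and $F^{\prime\prime}(g)=(g+2z)e^{g/z}/z^{2}$ are increasing on $[0,\infty)$.

Suppose that $x$ is drawn next. If $g_{x}>0$, then $\Pi$ becomes $\Pi-\Pi\mathbf{e}_{x}\mathbf{e}_{x}^{T}\Pi/\Pi_{xx}$, so $g_{y}$ decreases by $h_{xy}/g_{x}$. If $g_{x}=0$, nothing changes and $h_{xy}=0$. In both cases $g_{y}$ decreases by at least
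\begin{equation*}
\Delta_{xy}=h_{xy}\min\left\{\frac{1}{g_{x}+z},\frac{2}{g_{y}+z}\right\}.
\end{equation*}
By Taylor's formula, the conditional expectation of the new potential is at most
\begin{equation}
\Phi-\frac{1}{n}\sum_{x,y}F^{\prime}(g_{y})\Delta_{xy}+\frac{1}{2n}\sum_{x,y}F^{\prime\prime}(g_{y})\Delta_{xy}^{2}.  \label{taylor}
\end{equation}

To estimate the first sum, take a pair with $g_{y}\geq g_{x}$ and put $q=(g_{y}+z)/(g_{x}+z)\geq1$. Then
\begin{align*}
F^{\prime}(g_{y})\Delta_{xy}+F^{\prime}(g_{x})\Delta_{yx}&=\frac{h_{xy}}{z}\left(\min\{q,2\}e^{g_{y}/z}+q^{-1}e^{g_{x}/z}\right)\\
&\geq\frac{h_{xy}}{z}\left(e^{g_{y}/z}+e^{g_{x}/z}\right),
\end{align*}
because $\min\{q,2\}-1\geq1-q^{-1}\geq0$. Summing over all pairs and using (\ref{moments}), we get
\begin{equation*}
\frac{1}{n}\sum_{x,y}F^{\prime}(g_{y})\Delta_{xy}\geq\frac{1}{nz}\sum_{x,y}h_{xy}e^{g_{y}/z}=\frac{\Phi}{mz}.
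\end{equation*}
For the second sum we use $\Delta_{xy}\leq2h_{xy}/(g_{y}+z)$ and (\ref{moments}):
\begin{equation*}
\frac{1}{2n}\sum_{x,y}F^{\prime\prime}(g_{y})\Delta_{xy}^{2}\leq\frac{2\kappa}{mz^{2}}\sum_{y}F(g_{y})\frac{g_{y}(g_{y}+2z)}{(g_{y}+z)^{2}}\leq\frac{2\kappa\Phi}{mz^{2}}.
\end{equation*}
So (\ref{taylor}) is at most $\Phi\exp(-\frac{1}{mz}+\frac{2\kappa}{mz^{2}})$.

Initially $\Phi=ne^{1/z}$, and at every stage the defect is $\tr\Pi=\delta\sum_{y}g_{y}\leq\delta\Phi$. With $t=N/m$ we obtain
\begin{equation*}
\Ex\df_{W}(R_{N})\leq m\exp\left(-\frac{t-1}{z}+\frac{2\kappa t}{z^{2}}\right).
\end{equation*}
Now take $z=4\kappa t/(t-1)$.
\end{proof}

The constant $\kappa(W)$ can be bounded in terms of the entries of the projector.

\begin{lemma}
\label{fourth}If $W$ is balanced with projector $E$ and density $\delta$, then
\begin{equation*}
\kappa(W)^{3}\leq\delta^{-3}\max_{y}\sum_{x}E_{xy}^{4}.
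\end{equation*}
\end{lemma}

\begin{proof}
Let $f\in W$ be a unit vector. Put $g(x)=f(x)^{2}$, $T=E\,\mathrm{diag}(g)E$ and $H=[E_{xy}^{2}]$. Then
\begin{equation*}
\|g\|^{4}=(f^{T}Tf)^{2}\leq\|T\|_{F}^{2}=g^{T}Hg\leq\|g\|\,\|Hg\|.
\end{equation*}
The vector $Hg$ is a convex combination of the columns of $H$. Hence $\|g\|^{6}\leq\|Hg\|^{2}\leq\max_{y}\sum_{x}E_{xy}^{4}$. Finally, $\|g\|^{2}=\sum_{x}f(x)^{4}$.
\end{proof}

\subsection{Subspaces of large density}

The columns of the projector show that $\kappa(W)\geq\delta$. So a different argument is needed when $\delta$ is not small. We use moments, beginning with an estimate for sums indexed by a multigraph.

\begin{lemma}
\label{graphsum}Let $\Gamma$ be a connected multigraph without loops whose degrees are even and at least $4$. Give each edge $e$ an orientation $(e^{-},e^{+})$ and a $(\nu\times\nu)$-matrix $B_{e}$ with $\|B_{e}\|\leq1$ and with entries of absolute value at most $\mu$. Then the sum
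\begin{equation*}
T=\sum_{x:V(\Gamma)\rightarrow\{1,\ldots,\nu\}}\ \prod_{e}B_{e}(x(e^{-}),x(e^{+}))
\end{equation*}
satisfies $|T|\leq\mu\nu$.
\end{lemma}

\begin{proof}
Every edge cut of $\Gamma$ is even. Let $X$ be an inclusion-minimal non-empty set of vertices that is left by at most two edges; possibly $X=V(\Gamma)$. Then $|X|\geq2$, and every non-empty proper subset of $X$ is left by at least four edges. So for each partition of $X$ into $q\geq2$ parts, at least $2q-1$ edges join different parts. After deleting one edge $e_{0}$ inside $X$, at least $2(q-1)$ of them remain. By the theorem of Nash-Williams and Tutte \cite{Schrijver}, $\Gamma[X]-e_{0}$ has two edge-disjoint spanning trees.

Fix the value of $x$ at any one vertex of $X$, and sum over its values on the rest of $X$. For each of the two trees, the sum of the products of the squared entries along the tree is at most $1$. This follows by removing leaves, since all rows and columns have norm at most $1$. The edge $e_{0}$ contributes a factor at most $\mu$, and every further edge a factor at most $1$. By the Cauchy--Schwarz inequality,
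\begin{equation}
\sum\ \prod_{e\text{ inside }X}|B_{e}(x(e^{-}),x(e^{+}))|\leq\mu.  \label{inside}
\end{equation}
If $X=V(\Gamma)$, this proves the lemma.

Otherwise exactly two edges leave $X$, say at $a,b\in X$. Sum the product over the edges inside $X$ with $x(a)$ and $x(b)$ prescribed. This gives a matrix, which is diagonal if $a=b$. By (\ref{inside}) its absolute row and column sums are at most $\mu$, so its norm is at most $\mu$. We may therefore replace $X$ and the two edges leaving it by a single edge carrying a matrix of norm at most $\mu$, without changing $T$. The new multigraph is connected with even degrees, so it has no bridge. For a connected bridgeless multigraph, with loops allowed, Mingo and Speicher \cite{MS} proved that $|T|\leq\nu\prod_{e}\|B_{e}\|$. This gives $|T|\leq\mu\nu$.
\end{proof}

\begin{lemma}
\label{free}\footnote{The proof shows that $E$ and $P$ are asymptotically free as $\mu\rightarrow0$. This is the mechanism behind the results on random subframes in \cite{Farrell,HZG,Kunisky}. We include a proof because we need blocks, and because $\mu$ may tend to zero arbitrarily slowly.}Let $E$ be a projector on $(\mathbb{R}^{\rho})^{\nu}$ whose $\nu$ diagonal blocks equal $\delta I_{\rho}$ and whose other entries have absolute value at most $\mu$. Let $P$ be a random block diagonal projector whose blocks are independent and identically distributed with mean $pI_{\rho}$. Suppose that $0<\delta<p<1$. Then for every integer $t\geq1$,
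\begin{equation*}
\frac{\Ex\dim(\im E\cap\ker P)}{\rho\nu}\leq\left(\frac{\delta}{p}\right)^{t}+\frac{C\mu}{(p(1-\delta))^{2t}},
\end{equation*}
where $C$ depends only on $t$ and $\rho$.
\end{lemma}

\begin{proof}
Put $B=E-\delta I$ and $Z=P-pI$. Both have norm at most $1$, and
\begin{equation}
B^{2}=(1-2\delta)B+\delta(1-\delta)I,\qquad Z^{2}=(1-2p)Z+p(1-p)I.  \label{squares}
\end{equation}
We claim that every non-empty alternating word in $B$ and $Z$ has expected trace $O(\mu\nu)$, with a constant depending only on $\rho$ and the length of the word.

For even length it suffices to consider $(ZB)^{l}$. Let $Z_{x}$ denote the $x$-th diagonal block of $Z$. Expand the trace and fix the $2l$ indices that run inside the blocks. This leaves $\rho^{2l}$ sums of the form
\begin{equation*}
\sum_{x_{1},\ldots,x_{l}}\Ex\Big[\prod_{a=1}^{l}Z_{x_{a}}(\alpha_{a},\beta_{a})\Big]\prod_{a=1}^{l}B_{a}(x_{a},x_{a+1}),\qquad x_{l+1}=x_{1}.
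\end{equation*}
Here each $B_{a}$ is a $(\nu\times\nu)$-submatrix of $B$ with zero diagonal and entries bounded by $\mu$. By the moment-cumulant formula and the independence of the blocks, the expectation equals
\begin{equation*}
\sum_{\pi}C_{\pi}\,\mathbf{1}[\,a\mapsto x_{a}\text{ is constant on each part of }\pi\,],
\end{equation*}
where $\pi$ runs over the partitions of $\{1,\ldots,l\}$. The coefficients $C_{\pi}$ do not depend on $x_{1},\ldots,x_{l}$ and are bounded in terms of $l$. Since $\Ex Z=0$, they vanish if $\pi$ has a part of size one.

For any other $\pi$, identify the vertices of the $l$-cycle according to $\pi$. This gives a connected multigraph whose degrees are even and at least $4$. If it has a loop, its contribution is zero. If not, Lemma \ref{graphsum} applies. This proves the claim for even length.

For odd length we use induction, starting from $\tr B=\Ex\tr Z=0$. A longer word has the form $YQY$ with $Y\in\{B,Z\}$. By (\ref{squares}), its trace $\tr(Y^{2}Q)$ is a bounded combination of $\tr(YQ)$ and $\tr Q$. The claim follows.

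Now let $YQ$ be an alternating word with first letter $Y$. By (\ref{squares}), $\|YQ\|_{F}^{2}=\tr(Q^{T}Y^{2}Q)$ is a bounded multiple of $\tr(Q^{T}YQ)$ plus $\|Q\|_{F}^{2}$ times $\delta(1-\delta)$ or $p(1-p)$. The word $Q^{T}YQ$ is alternating. Removing the letters one by one, we obtain
\begin{equation*}
\Ex\|(ZB)^{t}\|_{F}^{2}=\rho\nu\,\big(p(1-p)\delta(1-\delta)\big)^{t}+O(\mu\nu).
\end{equation*}
On $\im E\cap\ker P$ the matrix $ZB$ acts as the scalar $-p(1-\delta)$. So the dimension of this space is at most $\|(ZB)^{t}\|_{F}^{2}/(p(1-\delta))^{2t}$. The lemma follows, since $1-p<1-\delta$.
\end{proof}

\section{Distance-regular graphs with bounded $n/M$}

\begin{proposition}
\label{bounded}In a sequence of distance-regular graphs with $k\geq3$, $n\rightarrow\infty$ and $K\leq K_{0}$ for a constant $K_{0}$, we have $D(G)/M\rightarrow1$.
\end{proposition}

\begin{proof}
By Theorem \ref{known}(a), $k\rightarrow\infty$. By passing to subsequences we may assume that $k_{d}$ tends to infinity or is constant.

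We first divide $V$ into $\nu$ fibres of a constant size $r$. If $k_{d}\rightarrow\infty$, the fibres are single vertices. Suppose that $k_{d}$ is constant. If two vertices at distance $j$, where $0<j<d$, are both at distance $d$ from some third vertex, then the same is true of every pair at distance $j$. This gives $k\leq k_{j}\leq k_{d}^{2}$, which is eventually false. So eventually `distance $0$ or $d$' is an equivalence relation. We take its classes as fibres, with $r=k_{d}+1$.

If $x$ and $y$ are at distance $j$, then $E_{i}(x,y)^{2}=\delta_{i}w_{ij}/k_{j}\leq1/k_{j}$. So in both cases the entries of the $E_{i}$ between different fibres tend to zero uniformly.

Let $\mathcal{C}$ be the space of functions that are constant on each fibre. Its projector is $I$ or $(I+A_{d})/r$, which is a polynomial in $A$. So each $W_{i}$ lies in a space $\mathcal{H}\in\{\mathcal{C},\mathcal{C}^{\perp}\}$. This space is an orthogonal sum of $\nu$ blocks, one for each fibre, of dimension $\rho=1$ or $\rho=r-1$. We number the vertices in each fibre and use the same orthonormal basis in every block. A linear map of a block that commutes with all permutations of the fibre is a scalar. Hence the diagonal blocks of $E_{i}$ on $\mathcal{H}$ are all equal to $\delta I_{\rho}$, where $\delta=m_{i}/(\rho\nu)$.

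Fix $0<\varepsilon<1$ and put $s=\min\{(1+\varepsilon)M/\nu,\,r\}$. Independently in each fibre, choose a subset of size $\lfloor s\rfloor$ or $\lceil s\rceil$, with expected size $s$ and uniformly distributed given its size. The union $S$ satisfies $\Ex|S|\leq(1+\varepsilon)M$.

Let $P$ be the projector on $\mathcal{H}$ with kernel $\{f\in\mathcal{H}:f|_{S}=0\}$. Then $\df_{W_{i}}(S)=\dim(\im E_{i}\cap\ker P)$. The projector $P$ is block diagonal with independent, identically distributed blocks, and a fibre with $l$ chosen vertices gives a block of rank $\min\{l,\rho\}$. By symmetry the mean of a block is $pI_{\rho}$, where $p=\min\{s/\rho,1\}$.

Fix $\eta>0$ with $K_{0}e^{-\varepsilon/(K_{0}\eta)}\leq\varepsilon$, and consider an eigenspace with $m_{i}\geq\eta n$. If $p=1$, then $\df_{W_{i}}(S)=0$. Otherwise
\begin{equation*}
1>p=\frac{(1+\varepsilon)M}{\rho\nu}\geq(1+\varepsilon)\delta,\qquad\text{so}\qquad p(1-\delta)\geq\frac{\eta\varepsilon}{2}.
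\end{equation*}
Lemma \ref{free} gives $\Ex\df_{W_{i}}(S)\leq((1+\varepsilon)^{-t}+o(1))n$ for each fixed $t$, uniformly in $i$. There are at most $1/\eta$ such eigenspaces, so their total expected defect is $o(n)=o(M)$.

Finally we add $\lceil\varepsilon M\rceil$ independent uniform vertices to $S$. By Lemma \ref{crude}, the total expected defect on the eigenspaces with $m_{i}<\eta n$ is then at most $ne^{-\varepsilon M/(\eta n)}\leq\varepsilon M$. So (\ref{patch}) gives $D(G)\leq(1+3\varepsilon+o(1))M$. Since $\varepsilon$ was arbitrary, the proposition follows.
\end{proof}

\section{Distance-regular graphs with unbounded $n/M$}

Here we shall apply Lemma \ref{sharp}. By Lemma \ref{fourth},
\begin{equation}
\kappa(W_{i})^{3}\leq\beta_{i},\qquad\text{where}\quad\beta_{i}=\sum_{j}w_{ij}u_{ij}^{2}.  \label{beta}
\end{equation}
The main task is to exclude an eigenspace of dimension comparable to $M$ for which some term of this sum stays large. We begin with two inequalities that hold in every distance-regular graph of diameter $d\geq2$.

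\begin{lemma}
\label{bessel}Fix $i$ and write $u_{j}=u_{ij}$. For $0\leq j\leq d$,
\begin{equation*}
c_{j}(u_{j-1}-u_{1}u_{j})^{2}+a_{j}(1-u_{1})^{2}u_{j}^{2}+b_{j}(u_{j+1}-u_{1}u_{j})^{2}\leq2(a_{1}+1),
\end{equation*}
where the terms with coefficient $c_{0}$ or $b_{d}$ are omitted.
\end{lemma}

\begin{proof}
As $v$ runs over the neighbours of a vertex $x$, the vectors $\psi_{v}$ have mean $u_{1}\psi_{x}$ and Gram matrix $(1-u_{2})I+(u_{1}-u_{2})A^{\prime}+u_{2}J$. Here $J$ is the all-one matrix and $A^{\prime}$ is the adjacency matrix of an $a_{1}$-regular graph. Multiplying by $I-J/k$ on both sides gives the Gram matrix of the vectors $\psi_{v}-u_{1}\psi_{x}$, which therefore has norm at most $2+2a_{1}$. Hence
\begin{equation*}
\sum_{v}\langle\psi_{v}-u_{1}\psi_{x},\psi_{y}\rangle^{2}\leq2+2a_{1}
\end{equation*}
for every $y$. Take $y$ at distance $j$ from $x$.
\end{proof}

\begin{lemma}
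\label{alternate}\footnote{This is a form of the classical Chebyshev--Markov--Stieltjes inequalities.}Put $\alpha_{i}=\delta_{i}k_{d}u_{id}$ for $0\leq i\leq d$, and $\alpha_{-1}=\alpha_{d+1}=0$. Then for $0\leq i\leq d$ the number $\alpha_{i}$ has sign $(-1)^{i}$, and $|\alpha_{i}|\leq|\alpha_{i-1}|+|\alpha_{i+1}|$.
\end{lemma}

\begin{proof}
For every polynomial $g$ of degree less than $d$,
\begin{equation*}
\sum_{i}\alpha_{i}g(\theta_{i})=\frac{1}{n}\tr(A_{d}\,g(A))=0.
\end{equation*}
Put $s_{i}=\alpha_{0}+\cdots+\alpha_{i}$, so that $s_{-1}=s_{d}=0$ and $s_{0}>0$. Summation by parts shows that the step function with value $s_{i}$ on $(\theta_{i+1},\theta_{i})$, $0\leq i<d$, is orthogonal to every such $g^{\prime}$, that is, to all polynomials of degree at most $d-2$. It therefore changes sign at least $d-1$ times. So $s_{0},\ldots,s_{d-1}$ alternate strictly in sign. Consequently $\alpha_{i}=s_{i}-s_{i-1}$ has sign $(-1)^{i}$, and $|\alpha_{i}|=|s_{i}|+|s_{i-1}|$. The inequality follows.
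\end{proof}

In the next three lemmas and in Proposition \ref{unbounded} we consider a sequence of distance-regular graphs with
\begin{equation*}
k\geq3\qquad\text{and}\qquad K\rightarrow\infty.
\end{equation*}
Since $K\leq d+1$, both $d$ and $n$ tend to infinity. Theorem \ref{known}(b) gives $K=O(\log n)$, so $M\rightarrow\infty$ as well.

\begin{lemma}
\label{triangles}We have $a_{1}+1=o(k)$.
\end{lemma}

\begin{proof}
By Theorem \ref{known}(c), $b_{1}/c_{2}=k_{2}/k\rightarrow\infty$. Hence $k\rightarrow\infty$ and $c_{2}=o(k)$. Suppose that $k/a_{1}$ has a finite limit $t$ along a subsequence. Then Theorem \ref{known}(d) applies. The large maximal cliques through a vertex partition its neighbours, so their number is $t+o(1)$. Eventually it equals $t$ at every vertex.

Let $Q$ be the incidence matrix of the vertices and the large maximal cliques. Then $A+tI=QQ^{T}$, and $Q$ has $O(n/k)$ columns. So $-t$ is an eigenvalue of multiplicity $n-o(n)$. This contradicts $K\rightarrow\infty$.
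\end{proof}

\begin{lemma}
\label{growth}Let $k_{j^{\ast}}$ be the largest of the $k_{j}$. For large $n$ we have $k_{j^{\ast}}>\sqrt{n}$. Moreover, if $k_{j}\leq\sqrt{n}$ and $j^{\prime}=j\pm1$ is the next index in the direction of $j^{\ast}$, then $k_{j^{\prime}}\geq2^{1/20}k_{j}$.
\end{lemma}

\begin{proof}
By Theorem \ref{known}(b), $k_{j^{\ast}}\geq n/(d+1)\geq n^{3/4}$ for large $n$. The sequence $k_{j}$ is log-concave by (\ref{kj}), so
\begin{equation*}
(k_{j^{\prime}}/k_{j})^{|j^{\ast}-j|}\geq k_{j^{\ast}}/k_{j}\geq n^{1/4}.
\end{equation*}
Now use $|j^{\ast}-j|\leq5\log_{2}n$.
\end{proof}

We weight the terms of $\beta_{i}$ by $m_{i}/M=K\delta_{i}$ and put
\begin{equation*}
\tau_{ij}=(K\delta_{i})\cdot w_{ij}\cdot u_{ij}^{2}=\frac{Kw_{ij}^{2}}{k_{j}}.
\end{equation*}
The three factors in the middle lie in $[0,1]$, and $w_{ij}\leq k_{j}/K$. Hence
\begin{equation}
\tau_{ij}\leq\min\{k_{j}/K,\ K/k_{j}\}.  \label{tau}
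\end{equation}

\begin{lemma}
\label{key}We have $\max_{i,j}\tau_{ij}\rightarrow0$.
\end{lemma}

\begin{proof}
Call a choice of pairs $(i,j)$, one for each graph of a subsequence, \textit{heavy} if $\tau_{ij}\geq\eta$ for some constant $\eta>0$. We first prove the following claim: \textit{every heavy choice has a further subsequence on which $j=d$ and $u_{id}>0$.}

Write $u_{l}=u_{il}$ and $w_{l}=w_{il}$. For a heavy choice,
\begin{equation}
w_{j}\geq\eta,\qquad u_{j}^{2}\geq\eta,\qquad\eta K\leq k_{j}\leq K/\eta.  \label{heavy}
\end{equation}
In particular $k_{j}\rightarrow\infty$, so we may assume $j\geq1$, and $k_{j}=O(\log n)$. We pass to subsequences freely and assume that $u_{1}\rightarrow\xi$.

\smallskip
\textit{Step 1: $|\xi|<1$.} Suppose that $|\xi|=1$. Then $\|\psi_{v}-\xi\psi_{x}\|\rightarrow0$ for adjacent vertices $v$ and $x$, so $u_{l+1}-\xi u_{l}\rightarrow0$ uniformly in $l$. Fix an integer $s$ with $2^{s/20}\eta>2$. Move from $j$ towards $j^{\ast}$, and stop after $s$ steps or as soon as $k_{l}>\sqrt{n}$. By Lemma \ref{growth}, for large $n$ this gives an index $l$ with $|l-j|\leq s$ and $k_{l}\geq2^{s/20}k_{j}$. Since $|u_{l}|=|u_{j}|+o(1)$, we get $w_{l}\geq2-o(1)$, contrary to (\ref{wsum}).

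\smallskip
By Lemmas \ref{bessel} and \ref{triangles} we have, uniformly in $l$,
\begin{equation}
c_{l}(u_{l-1}-\xi u_{l})^{2}+a_{l}(1-\xi)^{2}u_{l}^{2}+b_{l}(u_{l+1}-\xi u_{l})^{2}=o(k).  \label{star}
\end{equation}
In particular, if $u_{l}$ is bounded away from zero, then $a_{l}=o(k)$, and therefore eventually
\begin{equation}
b_{l}\geq k/3\qquad\text{or}\qquad c_{l}\geq k/3.  \label{either}
\end{equation}

\textit{Step 2: $\xi=0$.} Suppose that $\xi\neq0$, and apply (\ref{either}) with $l=j$. If $b_{j}\geq k/3$, then (\ref{star}) at $l=j$ gives $u_{j+1}=\xi u_{j}+o(1)$. So $u_{j}-\xi u_{j+1}=(1-\xi^{2})u_{j}+o(1)$ is bounded away from zero, and (\ref{star}) at $l=j+1$ gives $c_{j+1}=o(k)$. Thus
\begin{equation*}
w_{j+1}=w_{j}\,\frac{b_{j}}{c_{j+1}}\left(\frac{u_{j+1}}{u_{j}}\right)^{2}\rightarrow\infty,
\end{equation*}
contrary to (\ref{wsum}). If $c_{j}\geq k/3$, then (\ref{star}) at $l=j$ and at $l=j-1$ gives $u_{j-1}=\xi u_{j}+o(1)$ and $b_{j-1}=o(k)$. This yields the contradiction $w_{j-1}\rightarrow\infty$ in the same way.

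\smallskip
\textit{Step 3: $\max_{0<l<d}|u_{l}|\rightarrow0$, and hence $j=d$.} Otherwise there are indices $0<l<d$ with $u_{l}$ bounded away from zero along a subsequence. By (\ref{either}) and monotonicity, $b_{l-1}\geq k/3$ or $c_{l+1}\geq k/3$. But $\xi=0$, so (\ref{star}) at $l-1$ and at $l+1$ gives $b_{l-1}u_{l}^{2}=o(k)$ and $c_{l+1}u_{l}^{2}=o(k)$. This is a contradiction.

\smallskip
\textit{Step 4: $u_{d}>0$.} Fix $x$ and $y$ at distance $d$. As $v$ runs over the $k_{d}$ vertices at distance $d$ from $x$, the mean of $\langle\psi_{v},\psi_{y}\rangle$ is $u_{d}\langle\psi_{x},\psi_{y}\rangle=u_{d}^{2}$. If $u_{d}\leq0$, then by Step 3 all terms with $v\neq y$ are at most $o(1)$. This gives $u_{d}^{2}\leq1/k_{d}+o(1)\rightarrow0$, contrary to (\ref{heavy}). The claim is proved.

\smallskip
Now suppose that the lemma is false. By the claim there is a heavy choice $(i,d)$ with $u_{id}>0$. Then $\alpha_{i}\geq w_{id}\geq\eta$ and $k_{d}\leq K/\eta$. By Lemma \ref{alternate}, some $i^{\prime}=i\pm1$ has $\alpha_{i^{\prime}}\leq-\eta/2$. Since $\delta_{i^{\prime}}\leq1/K$,
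\begin{equation*}
\tau_{i^{\prime}d}=\frac{K\alpha_{i^{\prime}}^{4}}{\delta_{i^{\prime}}^{2}k_{d}^{3}}\geq\alpha_{i^{\prime}}^{4}\left(\frac{K}{k_{d}}\right)^{3}\geq\frac{\eta^{7}}{16}.
\end{equation*}
So $(i^{\prime},d)$ is a heavy choice with $u_{i^{\prime}d}<0$ throughout. This contradicts the claim.
\end{proof}

\begin{proposition}
\label{unbounded}Fix $0<\varepsilon<1$ and let $N=\lceil(1+\varepsilon)M\rceil$. In a sequence of distance-regular graphs with $k\geq3$ and $K\rightarrow\infty$ we have $\Ex\df(R_{N})=o(M)$. Consequently $D(G)/M\rightarrow1$.
\end{proposition}

\begin{proof}
Since $N/m_{i}\geq1+\varepsilon$, we have $(N-m_{i})^{2}/(8m_{i}N)\geq\varepsilon^{2}/16$. Lemma \ref{sharp}, the inequality $e^{-y}\leq6!/y^{6}$ for $y>0$, and (\ref{beta}) give
\begin{equation*}
\frac{\Ex\df(R_{N})}{M}\leq\sum_{i}K\delta_{i}\exp\left(-\frac{\varepsilon^{2}}{16\kappa(W_{i})}\right)\leq C_{\varepsilon}\sum_{i}K\delta_{i}\beta_{i}^{2}.
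\end{equation*}
Put $\tau_{j}=\max_{i}\tau_{ij}$ and $\tau=\max_{j}\tau_{j}$. By Minkowski's inequality and (\ref{wsum}),
\begin{equation*}
\Big(\sum_{i}K\delta_{i}\beta_{i}^{2}\Big)^{1/2}\leq\sum_{j}\Big(\sum_{i}\tau_{ij}w_{ij}u_{ij}^{2}\Big)^{1/2}\leq\sum_{j}\tau_{j}^{1/2}.
\end{equation*}

By (\ref{tau}), the indices with $k_{j}>\sqrt{n}$ contribute at most $(d+1)(K/\sqrt{n})^{1/2}=o(1)$ to the last sum. For each integer $s$, Lemma \ref{growth} shows that at most $40$ of the other indices satisfy $2^{s}\leq k_{j}/K<2^{s+1}$. By (\ref{tau}) again, these other indices contribute at most
\begin{equation*}
40\sum_{s\in\mathbb{Z}}\min\{\tau,\,2^{1-|s|}\}^{1/2}.
\end{equation*}
This tends to zero by Lemma \ref{key} and dominated convergence. So $\Ex\df(R_{N})=o(M)$, and (\ref{patch}) gives $D(G)\leq(1+\varepsilon+o(1))M$ for every $\varepsilon\in(0,1)$.
\end{proof}

We can now combine the two cases.

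\begin{theorem}
\label{main}For every $\varepsilon>0$, all but finitely many distance-regular graphs $G$ satisfy
\begin{equation*}
M(G)\leq D(G)\leq(1+\varepsilon)M(G).
\end{equation*}
In particular, $D(G)/M(G)$ is bounded by an absolute constant on the class of all distance-regular graphs.
\end{theorem}

\begin{proof}
The distance-regular graphs of valency at most $2$ are $K_{1}$, $K_{2}$ and the cycles, and they satisfy $D(G)=M(G)$ \cite{Maks}. So infinitely many exceptions would form a sequence with $k\geq3$ and $n\rightarrow\infty$. It would have a subsequence on which $K$ is bounded or tends to infinity. The first case contradicts Proposition \ref{bounded}, and the second contradicts Proposition \ref{unbounded}.
\end{proof}

\begin{example}
\rm The Hamming graph $H(d,q)$ has multiplicities $\binom{d}{i}(q-1)^{i}$, and the Johnson graph $J(2d,d)$ has multiplicities $\binom{2d}{i}-\binom{2d}{i-1}$, where $0\leq i\leq d$ \cite[Chapter 9]{BCN}. Theorem \ref{main} and Stirling's formula give, for fixed $q\geq2$ and $d\rightarrow\infty$,
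\begin{equation*}
D(H(d,q))\sim\frac{q^{d+1}}{\sqrt{2\pi(q-1)d}},\qquad D(J(2d,d))\sim\sqrt{\frac{2}{ed}}\,\binom{2d}{d}.
\end{equation*}
\end{example}

\end{document}
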